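# Minimal Perceptrons for Complex Patterns Are Hard to Predict

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complexity indices of binary patterns have been proposed as a way to predict how many hidden nodes a three-layer network needs to memorize them. We prove that, under standard conjectures of average-case complexity, no such index works for all patterns. The index may be any randomized algorithm that reads all $2^N$ input/output pairs and runs in time polynomial in their number. The network may have sigmoid, threshold or rectified linear nodes with arbitrary real weights. If the planted clique conjecture holds, no index predicts the minimal size within any constant factor. If its hypergraph version holds, no index predicts it within any power of $N$. In the latter case we construct, for every $c$, patterns that are memorized by $2^N/N^c$ hidden nodes and yet cannot be efficiently distinguished from random patterns, which need at least of order $2^N/N^2$.

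## 1. Introduction

A feedforward network with one sufficiently large hidden layer can store any assignment of binary outputs to the $M=2^N$ binary inputs of length $N$. Such an assignment is called a *pattern*. Some patterns need one hidden node, while most need at least of order $2^N/N^2$ [1]. In practice a suitable size is found by growing or pruning a network during training [2, 3]. It would be much better to compute it from the pattern itself.

Pastor, Song, Hoang and Jo [4] proposed to do this with a complexity index based on the outputs at neighboring inputs, together with the Hamming distance from known regular patterns. Their predictions agreed with back-propagation experiments at $N=8$. Franco [5] had studied related measures. These studies raise a basic question: can *any* efficiently computable index predict the minimal network size? In complexity theory, this is the minimum circuit size problem for depth-two networks.

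Known hardness results do not answer the question. Hardness of training, learning and compressing networks [6, 7, 8] concerns inputs that are far shorter than a complete pattern. An index may spend time $2^{O(N)}$, and those results do not exclude algorithms that slow. For complete patterns, two approaches have succeeded in other models. The first gives NP-hardness for DNF formulas, certain depth-three circuits and constant-depth formulas [9, 10]. These classes have strong lower bound techniques, which are lacking for networks with unrestricted weights [1]. The second uses pseudorandom functions [11, 12], but the standard constructions need deeper threshold networks [13]. We know of no earlier hardness result for the problem posed in [4].

Here we give a negative answer, conditional on the hardness of detecting planted cliques. Hardness in graphs excludes prediction within any constant factor, and hardness in hypergraphs excludes prediction within any power of $N$. The same limits apply to every efficient procedure that designs a network for a given pattern.

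The proof starts from the observation that one hyperplane can isolate a product of $d$ sets of order $N$ points each. We paint so many of these products onto a random pattern that almost nothing of it remains. Between paintings we flip single outputs, at rates that cancel the low-order statistical traces of the painting. A test that notices the remaining traces can be turned into an algorithm for detecting planted cliques.

The last step adapts the method of Nagda and Raghavendra [14], which builds on reductions of Hirahara and Shimizu [15]. They also corrected low-order statistics, by reweighting a distribution with one planted clique. Our correction is a local move that can be repeated until the pattern is covered. Kothari, Vempala, Wein and Xu [16] studied how to hide many cliques from low-degree tests, and used both colors for this purpose, as we do.

Section 2 defines the network, and Sec. 3 defines complexity indices and states the conjectures. Section 4 bounds the network size for regular and random patterns. Section 5 constructs the complex patterns and proves the two main theorems. Section 6 discusses their scope.

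## 2. Neural network

A pattern is a map $\xi:\{0,1\}^N\to\{0,1\}$. We call inputs with output 1 black and the others white. A network with $H\ge1$ hidden nodes sends to its output node the signal

$$F(x)=\sum_{j=1}^H v_j\,\sigma\Big(\sum_{i=1}^N w_{ji}x_i-w_{j0}\Big)-v_0, \tag{1}$$

where all weights and biases are real. The activation $\sigma$ is the sigmoid $1/(1+e^{-t})$, the step function, or the rectifier $\max(t,0)$. All results hold for each of the three choices.

The network *memorizes* $\xi$ if $F>0$ at black inputs and $F<0$ at white inputs. We write $H(\xi)$ for the least number of hidden nodes that achieves this. With a sigmoid output node and $N\ge3$, this is equivalent to the error criterion $E<2^{-N}$ of [4]. That criterion forces the correct signs, and once the signs are correct, scaling up $F$ makes the error arbitrarily small.

Logarithms written $\log$ have base 2, and $[n]=\{1,\dots,n\}$.

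## 3. Pattern complexity

An *efficient index* is a randomized algorithm that receives all $M$ outputs of a pattern and returns a number $\widehat H$ in time polynomial in $M$. It *predicts within a factor* $r(N)$ if, for every pattern with $N$ large,

$$H(\xi)\le \widehat H\le r(N)\,H(\xi) \tag{2}$$

with probability at least $2/3$. Efficient indices include formulas in the neighbor count $K$ of [4] and in the distances to polynomially many known templates. They also include the size of the network returned by any polynomial-time training procedure.

Some assumption is needed to rule out all such indices. If $\mathrm P=\mathrm{NP}$, then $H(\xi)$ for the step activation is itself computable in polynomial time.

Fix $d\ge2$. A random $d$-uniform hypergraph on $\nu$ vertices contains each $d$-element set independently with probability $1/2$. To *plant a clique* of size $\kappa$, choose $\kappa$ vertices uniformly at random and add all their $d$-element subsets. An algorithm *detects* the clique if it tells the planted distribution from the unplanted one with both error probabilities tending to zero.

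**Conjecture $\mathrm{PC}_d$.** *For some $0<\alpha<1/2$, no randomized polynomial-time algorithm detects a planted clique of size $\lceil\nu^\alpha\rceil$ in a random $d$-uniform hypergraph.*

The case $d=2$ is the planted clique conjecture [17, 18]. The statement for all fixed $d$ is the hypergraph planted clique conjecture [19, 20]. Both are usually asserted for every $\alpha<1/2$, which is more than we need. For graphs it is further conjectured that time $\nu^{o(\log\nu)}$ does not suffice [21].

To connect hypergraphs with patterns, we use *arrays* $X\in\{-1,+1\}^{[n]^d}$. Choose $b$ with $2^b\ge n$, put $N=db$, and draw a uniformly random injection $\iota:[n]\to\{0,1\}^b$, independently of $X$. The pattern $\xi_X$ is black at

$$\big(\iota(i_1),\dots,\iota(i_d)\big)\qquad\text{whenever } X_{(i_1,\dots,i_d)}=+1,$$

and is white at all other inputs. If $n=2^b$ and $X$ is uniformly random, then $\xi_X$ is a uniformly random pattern.

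A *box* is a product $A_1\times\dots\times A_d\subseteq[n]^d$. It is a *$k$-box* if every side $A_j$ has at most $k$ elements. To *paint* a set means to give all its elements one common value, overwriting the old values. Let $B_k(X)$ be the least number of $k$-boxes that must be painted in succession to turn the constant array $-1$ into $X$.

## 4. Minimal network for regular and random patterns

### 4.1. Regular patterns

We first show that arrays made of few boxes give patterns with small networks. Call a subset of the cube *flat* if it is the intersection of the cube with an affine subspace. Single points are flat, and so are products of flat sets.

A flat set $P$ is the zero set, within the cube, of one affine function $\ell$: take a generic linear combination of the defining equations. Scale it so that $|\ell|\ge2$ at the other points of the cube. The indicator $\mathbf 1_P$ then equals

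- $\sigma(\ell+1)-\sigma(\ell-1)$ for the step function;
- $\sigma(\ell+1)-2\sigma(\ell)+\sigma(\ell-1)$ for the rectifier;
- the limit of $\sigma(t(\ell+1))-\sigma(t(\ell-1))$ as $t\to\infty$ for the sigmoid.

This is the familiar device, also used in [4], of enclosing points between nearby hyperplanes.

Suppose that $\xi$ arises from the white pattern by painting flat sets $P_1,\dots,P_s$ in this order. Take $F=-1+\sum_{i=1}^s\pm2^i\mathbf 1_{P_i}$, with a plus sign for black paint. The last set containing an input decides the sign there, and $|F|\ge1$. A finite $t$ therefore suffices for the sigmoid, and in all cases

$$H(\xi)\le 3s+1. \tag{3}$$

Next we show that a small random set is usually flat. This is a weak form of a theorem of Odlyzko [22], and we include the short proof. Let $k\le b/40$, and draw at most $k$ independent uniform points $p_i\in\{0,1\}^b$. Suppose that their affine hull contains a further cube point $p$. Then $p=\sum_{i\in I}\theta_ip_i$ for an affinely independent subfamily $I$, where $\sum\theta_i=1$ and at least two coefficients are nonzero. There is a set $J$ of $k$ coordinates on which this subfamily remains affinely independent.

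Fix $I$, $J$ and the restriction of $p$ to $J$, and expose the coordinates in $J$ of all the $p_i$. If these data are compatible with the situation just described, they determine the $\theta_i$. For nonzero $\theta,\theta'$, the numbers $0,\theta,\theta',\theta+\theta'$ take at least three values. Hence each remaining coordinate of $\sum\theta_ip_i$ lies in $\{0,1\}$ with probability at most $3/4$, independently of the others. The probability that the set is not flat is thus at most

$$2^k\binom bk2^k\,(3/4)^{b-k}\le2^{-b/6}.$$

Here we used $\binom bk\le2^{0.17b}$ and $(3/4)^{39/40}\le 2^{-0.4}$. For large $b$, conditioning the points to be distinct at most doubles this probability.

Consequently, the image under $\iota$ of a fixed $k$-box is flat except with probability $2d\,2^{-b/6}$. When it is not flat, we paint its at most $k^d$ points separately. For large $b$, the expected number of flat sets per box is at most $1+2dk^d2^{-b/6}\le4/3$. By Eq. (3), every array satisfies

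$$\mathbb E_\iota\, H(\xi_X)\le4B_k(X)+1\qquad(k\le b/40,\ b\text{ large}). \tag{4}$$

We also need bounds for arrays with few positive entries. If $X$ has $z$ positive entries, then clearly $B_k(X)\le z$. For $d=2$, Lupanov's strip method [23] gives a better bound.

Let $k=C\log n$ be an integer, with $64\le C\le\log n$, and put $s=\lceil k/C^2\rceil\le 2(\log n)/C$. Cut the rows into $\lceil n/k\rceil$ strips of height at most $k$. In each column of each strip, divide the positive entries into chunks of $s$ rows, with at most one smaller chunk. There are at most $n\lceil n/k\rceil+z/s$ chunks in total. Within one strip, the number of possible row sets of a chunk is at most

$$(ek/s)^s\le(eC^2)^{2(\log n)/C}\le\sqrt n.$$

Chunks with the same row set can be painted $k$ at a time. This uses at most $(n\lceil n/k\rceil+z/s)/k+\lceil n/k\rceil\sqrt n$ boxes. For large $n$ we obtain

$$B_k(X)\le\frac{3n^2+C^2z}{k^2}\qquad(d=2). \tag{5}$$

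### 4.2. Random patterns

The lower bound for random arrays is a standard counting argument. We use Warren's theorem in the form given in [24]: for $q\ge W$, any $q$ real polynomials of degree at most $\Delta$ in $W$ variables take at most $(8e\Delta q/W)^W$ sign vectors in $\{-,0,+\}^q$. In particular, $(8e\Delta q)^W$ is an upper bound for every $q\ge1$.

Fix $m$ inputs and suppose that $N,H\le m$. The network has $W=(N+2)H+1$ parameters.

For the step function and the rectifier, first fix the signs of the $mH$ arguments of $\sigma$, which are linear in the parameters. The $m$ values of $F$ are then polynomials of degree at most two. For the sigmoid, follow [25] and use $e^{-w_{ji}}$, $e^{w_{j0}}$ and $v_j$ as variables. After clearing the positive denominators, each value of $F$ is a polynomial of degree at most $(N+1)H+1$.

In every case, networks with at most $H$ hidden nodes produce at most $2^{O(NH\log m)}$ colorings of the $m$ inputs. Apply this to the $m=n^d\ge N$ inputs that carry the entries of an array. For an absolute constant $c_0>0$ and uniformly random $X$, we get

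$$H(\xi_X)\ge H_0:=\frac{c_0\,n^d}{N\log(n^d)}\qquad\text{with probability at least }1-2^{-n^d/2}. \tag{6}$$

When $n=2^b$, this reads $H_0=c_02^N/N^2$.

## 5. Minimal network for complex patterns

We now construct arrays that consist of few boxes but look random. Painting alone would not achieve this. For example, it would greatly increase the variance of the sums along lines of the array. We therefore mix painting with a repair move.

### 5.1. Construction

Fix $d\ge2$, a rational $0<\alpha<1/2$ and an integer $a\ge1$. Let $n$ be a large power of two. Let $k$ and $\lambda$ be efficiently computable integer functions of $n$, with values between $1$ and $(\log n)^2$. Put

$$L=\lceil n^{\alpha/2}\rceil,\quad \rho=\frac kL,\quad \varepsilon=n^{-(a+d+1)},\quad D=\Big\lceil\frac{3(2a+4d+5)}{\alpha}\Big\rceil,\quad T=\Big\lceil2\lambda\Big(\frac nk\Big)^d\Big\rceil.$$

Note that $D$ is a constant. For large $n$ we have $\rho\le n^{-\alpha/3}$, and

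$$T\le n^{d+1},\qquad \rho^D/\varepsilon^2\le n^{-2d-3}. \tag{7}$$

For a set of entries $S\subseteq[n]^d$, let $\chi_S(X)=\prod_{e\in S}X_e$. These functions form an orthonormal basis under the uniform distribution, to which all norms, inner products and densities refer. We write $\hat f(S)=\langle f,\chi_S\rangle$. We use the hypercontractive inequality [26, Chapter 9], which states that a polynomial $f$ of degree at most $\Delta$ in independent uniform signs satisfies

$$\|f\|_q\le(q-1)^{\Delta/2}\|f\|_2\qquad(q\ge2). \tag{8}$$

Let $\|S\|$ be the sum of the sizes of the projections of $S$ onto the $d$ axes. There are $O(n^D)$ sets with $\|S\|\le D$, and each has at most $D^d$ elements.

Let $U$ be a uniformly random box with all sides of size $L$. Let $R$ be an independent box, formed by keeping each index on each axis independently with probability $\rho$. The box $A=U\cap R$ has independent sides of expected size $k$, and

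$$\pi(S):=\Pr[S\subseteq A]=\rho^{\|S\|}\Pr[S\subseteq U]\le(k/n)^{\|S\|}. \tag{9}$$

Equality holds when $S$ is a single entry.

**Painting move.** Draw $A$ and paint it with a uniformly random sign.

Painting a fixed box with the sign $\pm$ on a uniform array gives the density $\prod_{e\in A}(1\pm X_e)$. Averaging over the box and the sign, the painting move turns the uniform distribution into the one with density

$$\sum_{|S|\text{ even}}\pi(S)\chi_S=1+g+g',$$

where $g$ collects the terms with $0<\|S\|\le D$, and $g'$ those with $\|S\|>D$. We distribute $g$ over the entries by setting

$$g_e=\sum_{\substack{S\ni e,\ |S|\text{ even}\\ \|S\|\le D}}\frac{\pi(S)}{|S|}\,\chi_S,\qquad\text{so that}\qquad g=\sum_e g_e.$$

Let $\bar g_e$ be $g_e$ clipped to the interval $[-n^{-d},n^{-d}]$.

**Repair move.** Choose a uniformly random entry $e$ and flip it with probability $n^d\max(\bar g_e(X),0)$.

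Flipping $X_e$ reverses the sign of $\bar g_e(X)$. Counting departures from $X$ and arrivals at $X$, we see that the repair move turns the uniform distribution into the one with density

$$1-\sum_e\max(\bar g_e,0)+\sum_e\max(-\bar g_e,0)=1-\sum_e\bar g_e.$$

The clipping has little effect. A set of even size that contains $e$ has $\|S\|\ge d+1$, and for $t\le D$ there are $O(n^{t-d})$ sets containing $e$ with $\|S\|=t$. Hence

$$\|g_e\|_2^2\le\sum_{t=d+1}^D O(n^{t-d})\,(k/n)^{2t}=O\big(k^{2D}n^{-2d-1}\big).$$

Take $q=4(a+d+1)$. For large $n$, Eq. (8) gives $\|g_e\|_q\le n^{-d-1/4}$. Since $|g_e-\bar g_e|\le n^{d(q-1)}|g_e|^q$, it follows that

$$\sum_e\|g_e-\bar g_e\|_1\le n^{-q/4}=\varepsilon.$$

A *step* is a painting move or a repair move, chosen by a fair coin. Start from a uniform array $X^{(0)}$ and let $X^{(t)}$ be the array after $t$ steps. We have shown that $X^{(1)}$ has density

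$$1+\tfrac12g'+\tfrac12\eta,\qquad\text{where }\eta=\sum_e(g_e-\bar g_e)\text{ and }\|\eta\|_1\le\varepsilon. \tag{10}$$

Our complex array is $X^{(T)}$. It can be sampled in time polynomial in $n$, since all the probabilities involved are explicit rational numbers. As usual, we ignore the exponentially small error of simulating them with fair coins.

### 5.2. Network size

Record every flip as the painting of one entry with its new value. Let $X^*$ be obtained from $X^{(0)}$ by setting to $-1$ all entries that are ever covered by a painting move. Replaying the recorded paintings on $X^*$ produces $X^{(T)}$.

A box $A$ splits into $\prod_j\lceil|A_j|/k\rceil$ $k$-boxes, and this product has expectation at most $2^d$. Thus

$$\mathbb E\,B_k(X^{(T)})\le2^dT+\mathbb E\,B_k(X^*). \tag{11}$$

Each step covers a given entry by a painting move with probability $\frac12(k/n)^d$, independently of the other steps. The number $z$ of positive entries of $X^*$ therefore satisfies

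$$\mathbb E\,z\le e^{-\lambda}n^d. \tag{12}$$

### 5.3. Comparison with random arrays

The *advantage* of a test between two distributions is the absolute difference of its acceptance probabilities.

**Proposition.** *Suppose that a randomized test $\psi$ has advantage at least $n^{-a}$ between $X^{(T)}$ and $X^{(0)}$ for all large powers of two $n$. Then planted cliques of any size $\kappa\ge\nu^\alpha$ in $d$-uniform hypergraphs can be detected in polynomial time, using polynomially many calls to $\psi$ with $\nu\le n<2\nu$.*

We use one elementary inequality twice. Let $R'$ be a random set of entries, and let $Z=\mathbb E_{R'}Z_{R'}$, where each function $Z_{R'}$ takes values in $[0,1]$ and depends only on the entries in $R'$. Then $\hat Z(S)=\mathbb E_{R'}[\mathbf 1_{S\subseteq R'}\hat Z_{R'}(S)]$. The Cauchy–Schwarz inequality and Parseval's identity give, for every family $\mathcal S$,

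$$\sum_{S\in\mathcal S}\hat Z(S)^2\le\max_{S\in\mathcal S}\Pr[S\subseteq R']. \tag{13}$$

*Proof of the proposition.* There are three stages. The second follows the method of [14].

*Stage 1: from many steps to one.* Let $\phi_0(X)$ be the acceptance probability of the following procedure. Choose $t$ uniformly from $\{0,\dots,T-1\}$, run $t$ steps from $X$, and apply $\psi$. By telescoping and Eq. (7),

$$\big|\mathbb E\,\phi_0(X^{(1)})-\mathbb E\,\phi_0(X^{(0)})\big|\ge n^{-a}/T\ge\varepsilon.$$

Equation (10) then gives $|\langle\phi_0,g'\rangle|\ge\varepsilon$.

The function $g'$ is invariant under permuting the indices on each axis and under $X\mapsto-X$. Precede the procedure by a uniformly random such symmetry, and call the new acceptance probability $\phi$. Then $\langle\phi,g'\rangle=\langle\phi_0,g'\rangle$, and $\hat\phi(S)=0$ for odd $|S|$. Hence

$$\Big|\sum_{\|S\|>D}\hat\phi(S)\,\pi(S)\Big|\ge\varepsilon. \tag{14}$$

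*Stage 2: a test for one larger box.* Let $\tilde\phi(X)$ be the mean of $\phi$ when the entries in the random box $R$ are kept and all others are redrawn uniformly. Its coefficients are $\rho^{\|S\|}\hat\phi(S)$. Define

$$h=\tilde\phi-\sum_{\|S\|\le D}\rho^{\|S\|}\hat\phi(S)\chi_S=\sum_{\|S\|>D}\rho^{\|S\|}\hat\phi(S)\chi_S. \tag{15}$$

The value $\tilde\phi(X)$ and each of the $O(n^D)$ coefficients in the first expression are means of bounded variables that can be sampled with one call to $\psi$. By Hoeffding's inequality, polynomially many calls estimate $h(X)$ to within $0.1\varepsilon$, with failure probability at most $2^{-n}$. The *box test* accepts when the estimate has absolute value at least $0.3\varepsilon$.

We have $\|h\|_2^2\le\rho^{2D}$. By Markov's inequality and Eq. (7), a uniform array is accepted with probability at most

$$25\rho^{2D}/\varepsilon^2+2^{-n}\le n^{-2d-2}. \tag{16}$$

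Now fix any box $U$ with all sides of size $L$. Write $X^U$ for $X$ with $U$ painted $+1$, and put $u(X)=h(X^U)$. For uniform $X$ we have $\mathbb E\,u=\sum_{S\subseteq U}\hat h(S)$. By symmetry this does not depend on $U$, so we may average it over $U$. Equations (9) and (14) then give $|\mathbb E\,u|\ge\varepsilon$.

Split $u=u_1+u_2$ into its terms with $\|S\|\le D$ and with $\|S\|>D$. The polynomial $u_1$ has degree at most $D^d$, and $\|u_1\|_2\ge|\mathbb E\,u|\ge\varepsilon$. Apply the Paley–Zygmund inequality to $u_1^2$, using Eq. (8) with $q=4$:

$$\Pr\big[|u_1|\ge\varepsilon/2\big]\ge\frac9{16}\,\frac{\|u_1\|_2^4}{\|u_1\|_4^4}\ge\frac9{16}\,9^{-D^d}.$$

The sum subtracted in Eq. (15) contributes nothing to $u_2$, because substituting constants only shrinks the sets $S$. So $u_2$ is the part of $\tilde\phi(X^U)$ with $\|S\|>D$. The function $\tilde\phi(X^U)$ is an average over $R$ of functions with values in $[0,1]$ that depend only on the entries in $R$. Equation (13) gives $\|u_2\|_2^2\le\rho^D$, and therefore

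$$\Pr\big[|u_2|\ge0.1\varepsilon\big]\le100\rho^D/\varepsilon^2=o(1).$$

When $|u_1|\ge\varepsilon/2$ and $|u_2|<0.1\varepsilon$, an accurate estimate leads to acceptance. Thus, for every such $U$, the box test accepts $X^U$ with probability at least the constant $c_1=9^{-D^d}/2$.

*Stage 3: detecting a clique.* Given a hypergraph on $\nu$ vertices, let $n$ be the power of two with $\nu\le n<2\nu$. Take $d$ disjoint sets of $\lfloor\nu/d\rfloor$ vertices, and identify the $j$th set with part of the $j$th axis. Form an array by recording $+1$ or $-1$ for the presence or absence of each hyperedge with one vertex in each set. Fill the other entries with independent uniform signs.

Without a planted clique, this array is uniform. With one, and conditionally on its position, the array is distributed as $X^V$ for a uniform $X$ and a box $V$. The side lengths $\kappa_1,\dots,\kappa_d$ of $V$ are hypergeometric. With probability $1-o(1)$ they are all at least $\kappa/(2d)$, in which case $L/\kappa_j=o(1)$. We fix such a $V$ when analyzing the planted case.

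A *trial* guesses $(\kappa'_1,\dots,\kappa'_d)$ uniformly from $\{L,\dots,n\}^d$. It forms a box $R'$ by keeping each index on axis $j$ independently with probability $L/\kappa'_j$. It then redraws the entries outside $R'$ and runs the box test. We perform $n^{2d+1}$ independent trials on the same array, and report a clique if any trial accepts.

Without a planted clique, each trial presents a uniform array to the box test. By Eq. (16), the error probability is at most $1/n$.

With a planted clique, let $\mathcal E$ be the event that the guess is correct and all sides of $V\cap R'$ have size exactly $L$. This event is independent of $X$. Since $L$ is a mode of the binomial distribution with parameters $\kappa_j$ and $L/\kappa_j$,

$$\Pr[\mathcal E]\ge n^{-d}(n+1)^{-d}.$$

Let $Z(X)$ be the probability that a trial accepts, given $X$ and $\mathcal E$. Stage 2 shows that $\mathbb E\,Z\ge c_1$. Given $\mathcal E$, every index on axis $j$, whether or not it belongs to the clique, is still kept with probability $L/\kappa_j$. Equation (13), applied to all nonempty sets, gives $\operatorname{Var}Z\le L/\kappa_1=o(1)$.

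Hence $Z(X)\ge c_1/2$ with probability $1-o(1)$. For such $X$, each trial accepts with probability $\Omega(n^{-2d})$, so some trial accepts with probability $1-o(1)$. ∎

### 5.4. Limits of prediction

We first take arrays that fill the whole cube.

**Theorem 1.** *Assume $\mathrm{PC}_d$ for some $d\ge3$, and fix an integer $a_0\ge1$. There is an ensemble of patterns, defined for large $N$ divisible by $d$ and samplable in time polynomial in $M=2^N$, with the following properties.*

1. *Its minimal network size satisfies*
$$\mathbb E\,H(\xi)=O\Big(\frac{2^N\log N}{N^d}\Big).$$
2. *No randomized test running in time polynomial in $M$ distinguishes it from uniformly random patterns with advantage at least $M^{-a_0}$ for all large such $N$.*

*Proof.* Choose a positive rational $\alpha$ no larger than the exponent in $\mathrm{PC}_d$. Take

$$b=N/d,\quad n=2^b,\quad k=\lfloor b/40\rfloor,\quad \lambda=\lceil d\ln k\rceil,\quad a=da_0,$$

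and let $\xi=\xi_{X^{(T)}}$. Equations (11) and (12), with $B_k(X^*)\le z$, give $\mathbb E\,B_k(X^{(T)})=O((n/k)^d\log k)$. Equation (4) now proves the first property.

A test for patterns yields a test $\psi$ for arrays: draw $\iota$ and test $\xi_X$. The pattern $\xi_{X^{(0)}}$ is uniformly random, and $M^{-a_0}=n^{-a}$. A test violating the second property would therefore contradict $\mathrm{PC}_d$, by the proposition. ∎

**Theorem 2.** *The following statements hold for sigmoid, threshold and rectified linear hidden nodes.*

1. *Under $\mathrm{PC}_d$ with $d\ge3$, no efficient index predicts within a factor $N^\beta$ for any $\beta<d-2$. Thus the hypergraph planted clique conjecture excludes prediction within every power of $N$.*
2. *Under the planted clique conjecture $\mathrm{PC}_2$, no efficient index predicts within any constant factor.*
3. *If an efficient index predicts within a factor $N^\beta$ for some $0<\beta<1/2$, then for every $0<\alpha<1/2$, planted cliques of size $\lceil\nu^\alpha\rceil$ in graphs can be detected in time $\nu^{o(\log\nu)}$.*

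*Proof.* Suppose that an index predicts within a factor $r$. Consider the test that accepts a pattern when $\widehat H<H_0$, with $H_0$ from Eq. (6). It accepts $\xi_{X^{(0)}}$ with probability at most $1/3+o(1)$. By Markov's inequality, it accepts $\xi_{X^{(T)}}$ with probability at least $\frac9{10}\cdot\frac23=\frac35$, provided that

$$10\,r(N)\;\mathbb E\,H(\xi_{X^{(T)}})\le H_0. \tag{17}$$

Its advantage is then at least $1/4$ for large $n$.

For statement 1, use the ensemble of Theorem 1. The left side of Eq. (17) is $O(2^NN^{\beta-d}\log N)$, and the right side is $c_02^N/N^2$. So Eq. (17) holds for large $N$, which contradicts Theorem 1.

For statements 2 and 3, take $d=2$ and $a=1$, and decrease $\alpha$ to a rational number if necessary. We now place the array sparsely in a larger cube. For an integer $C$ with $64\le C\le\log n$, put

$$k=C\log n,\qquad b=40k,\qquad N=80\,C\log n,\qquad\lambda=\lceil2\ln C\rceil.$$

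Equations (5), (11) and (12) give $\mathbb E\,B_k(X^{(T)})\le(8\lambda+5)n^2/k^2$ for large $n$. By Eqs. (4) and (6),

$$\mathbb E\,H(\xi_{X^{(T)}})=O\Big(\frac{n^2\log C}{k^2}\Big),\qquad H_0=\frac{c_0\,C\,n^2}{160\,k^2},$$

with an absolute implied constant. Hence Eq. (17) holds whenever $C/\log C\ge c_2\,r(N)$, for an absolute constant $c_2$. Writing down $\xi_X$ and running the index takes time $2^{O(N)}=n^{O(C)}$. The proposition therefore detects planted cliques in time $\nu^{O(C)}$.

If $r$ is constant, a constant $C$ suffices. This proves statement 2.

If $r=N^\beta$ with $\beta<1/2$, choose a rational $\gamma$ with $\beta/(1-\beta)<\gamma<1$, and put $C=\lceil(\log n)^\gamma\rceil$. Then $r(N)=O((\log n)^{\beta(1+\gamma)})$ and $\beta(1+\gamma)<\gamma$, so the condition on $C$ holds for large $n$. The running time is $\nu^{O((\log\nu)^\gamma)}$, which proves statement 3. ∎

## 6. Conclusion

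Under the planted clique conjectures, the minimal size of a three-layer perceptron cannot be estimated closely from a pattern, even when every input/output pair is available. Under the hypergraph conjecture, every polynomial-time method that reliably finds a memorizing network exceeds the minimal size, on some patterns, by more than any given power of $N$. This covers growing, pruning and scanning over sizes with back-propagation.

Theorem 1 also gives a barrier of the kind introduced by Razborov and Rudich [11], for networks with a single hidden layer. Under the same conjecture, no efficiently checkable property that holds for a constant fraction of patterns can certify $H(\xi)>2^N/N^c$, for any fixed $c$. Yet for $c>2$ almost all patterns satisfy this inequality.

The reductions themselves are unconditional, while the impossibility statements depend on the conjectures. They leave room for accurate prediction on particular families, such as the perturbed parity patterns of [4]. The networks we construct also use large weights. It remains open whether the problem is NP-hard for unrestricted weights, and whether prediction stays hard when the allowed factor is exponential in $N$.
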